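# A Short Proof of Identifiability and Achievability for Causal Representation Learning from Uncoupled Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns a theorem of Varıcı, Acartürk, Shanmugam, and Tajer (2024) on nonparametric causal representation learning. The theorem states that observational data and two **uncoupled** hard interventions per node determine the latent variables and their graph, and that the GSCALE-I algorithm recovers both. We give a short, self-contained proof of its **identifiability** and **achievability** claims. The proof records only which encoder coordinates each log density ratio depends on. The intermediate value theorem and one induction along the graph then show that the algorithm's constraints force both the correct coupling and the correct variables. As by-products, identifiability extends to nonsmooth models, and the search over $n!$ couplings can be replaced by one linear system and one bipartite matching.

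## 1 INTRODUCTION

Let $Z=(Z_1,\dots,Z_n)$ follow a causal model on a directed acyclic graph (DAG) $\mathcal G$. Suppose that $Z$ is seen only through an unknown map $g:\mathbb R^n\to\mathbb R^d$,

$$X=g(Z).\tag{1}$$

Causal representation learning (CRL) asks two questions about this model.

- **Identifiability:** do the laws of $X$ in the available environments determine $Z$ and $\mathcal G$?
- **Achievability:** which procedure recovers them from those laws?

Varıcı et al. (2024, Theorem 1) answer both when every node receives two hard interventions and the learner is not told which environments share a target. We reprove their theorem at full strength.

- **A shorter proof.** We restate the constraints of their algorithm as relations among subsets of $\{1,\dots,n\}$ and solve these relations in one short induction. The argument needs no sparsity bound, no determinant expansion, no analysis of null sets, and no separate theorem for coupled environments. Table 1 compares the two proofs.
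- **Weaker regularity.** The induction uses only continuity, so identifiability also holds for homeomorphisms and continuous densities.
- **Coupling without search.** The score differences at almost any single point determine the coupling.

**Table 1:** Ingredients of the two proofs. Each column uses the numbering of its own paper.

| Task | Varıcı et al. (2024) | This paper |
|---|---|---|
| Change coordinates | Area formula on a manifold (Lemma 2) | Invariance of density ratios (Lemma 1) |
| Recover $Z$ given the coupling | Leibniz expansion, $\ell_0$ lower bound, and almost-everywhere analysis of a Jacobian (Proposition 2, Lemma 3, Theorem 2) | Intermediate value theorem (Lemma 2) |
| Exclude wrong couplings | A second Jacobian analysis and four expectation computations (Lemma 4) | Comparison of two sets (Lemma 3) |
| Show feasibility and recover $\mathcal G$ | An imported score lemma and two further computations (Lemma 1(i), Lemma 5, Theorem 2) | Inspection of the ratios (Lemma 4) |

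### 1.1 Background

A single distribution of $X$ cannot identify $Z$, even if the latent variables are independent (Hyvärinen and Pajunen, 1999). An intervention helps because it replaces one factor of the latent density. In the ratio of two environments' densities, the shared factors cancel, and so does the volume distortion caused by $g$. What remains is an observable function of a few latent variables.

### 1.2 Related Work

The closest work is Varıcı et al. (2024), which builds on the score-based approach of Varıcı et al. (2023). Theorem 1 and Algorithm 1 below are theirs. So is the idea that the earliest mismatched node produces a forbidden two-cycle. We keep that idea, and Remark 1 explains why an analysis of their algorithm must use the two-cycle constraint. Our contribution is to replace the analytic argument around it with one elementary lemma that serves both the coupling and the recovery of the variables.

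The journal version (Varıcı et al., 2025) also contains the uncoupled theorem. It adds a result identifying one variable from its coupled pair, the role played here by Lemma 2(i). Our step-by-step comparison is with the conference version, and we know of no simpler earlier proof of the uncoupled case.

For coupled environments, von Kügelgen et al. (2023) prove identifiability under faithfulness. Liang et al. (2023) introduce interventional discrepancy and argue along the causal order when the graph is known. Cancelling the Jacobian between environments is standard in these works and in Buchholz et al. (2023). Yi et al. (2026) develop this device into a general framework, but rely on the original papers for the model-specific arguments. Other recent results use different information, such as more environments (Ng et al., 2025) or paired observations of the same unit (Cao et al., 2026). Our proofs invoke no result from any of these papers.

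## 2 PROBLEM SETTING

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathrm{pa}(i)$ for the parents of node $i$, and $\overline{\mathrm{pa}}(i)=\mathrm{pa}(i)\cup\{i\}$. The zero-one matrix $\mathbb 1\{\mathbf A\}$ marks the nonzero entries of $\mathbf A$. The symbol $\odot$ is the entrywise product, and $J_f$ is the Jacobian of $f$. Diffeomorphisms are of class $C^1$. Expectations are taken under the observational law and may equal $+\infty$.

**Latent causal structure.** The map $g$ is a diffeomorphism from $\mathbb R^n$ onto $\mathcal X\subseteq\mathbb R^d$. In the observational environment $\mathcal E^0$, the density of $Z$ is

$$p(z)=\prod_{i=1}^n p_i(z_i\mid z_{\mathrm{pa}(i)}),$$

with positive $C^1$ factors. As in the source, calling $j$ a parent of $i$ means that $p_i$ does depend on $z_j$. Without this convention, idle edges could be added and no method could identify $\mathcal G$. Faithfulness is not assumed.

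**Intervention models.** A hard intervention on node $i$ replaces $p_i$ by one of two positive $C^1$ densities, $q_i(z_i)$ or $\tilde q_i(z_i)$.

**Definition 1 (Interventional Discrepancy; Liang et al., 2023).** Two mechanisms of node $i$ satisfy *interventional discrepancy* if, for each value of $z_{\mathrm{pa}(i)}$, the $z_i$-derivative of their ratio is nonzero for almost every $z_i$.

When all three pairs in $\{p_i,q_i,\tilde q_i\}$ satisfy this condition, we have the following consequence, which is all that the main proof uses.

> **(N)** For each value of $z_{\mathrm{pa}(i)}$, none of $q_i/p_i$, $\tilde q_i/p_i$, and $q_i/\tilde q_i$ is constant on a $z_i$-interval of positive length.

**Interventional environments.** The environments $\mathcal E^1,\dots,\mathcal E^n$ apply the interventions $q_i$, one each, in an unknown order. The environments $\tilde{\mathcal E}^1,\dots,\tilde{\mathcal E}^n$ apply the $\tilde q_i$ in another unknown order. Their latent densities are $p^m$ and $\tilde p^m$. Since the names of the nodes are arbitrary, we choose them so that

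$$\mathcal E^i\ \text{ and }\ \tilde{\mathcal E}^{\tau(i)}\ \text{ intervene on node } i,$$

where $\tau$ is a permutation of $[n]$. The environments are *uncoupled* because $\tau$ is unknown. When the second list is relabeled, $\tau$ refers to the current labels. Exactly one relabeling gives $\tau=\mathrm{id}$, and we call it the *correct coupling*.

**Score functions.** Let $r^m:\mathcal X\to\mathbb R$ be the logarithm of the continuous density ratio (Radon–Nikodym derivative) of $X$ in $\mathcal E^m$ relative to $\mathcal E^0$. Define $\tilde r^m$ in the same way for $\tilde{\mathcal E}^m$. A score is the gradient of a log density, so a difference of scores is the gradient of a log density ratio. Only differences are used below. In particular, the observed score differences $s_X^m-s_X$ and $\tilde s_X^m-s_X$ are the gradients of $r^m$ and $\tilde r^m$ along $\mathcal X$.

**Statement of the objective.** Let $\mathcal H$ be the set of *encoders*, that is, diffeomorphisms $h$ from $\mathcal X$ onto an open subset of $\mathbb R^n$. This is the regularity used in the source's proofs. An encoder gives the estimate $\hat Z=h(X)$.

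**Definition 2 (Perfect Recovery).** A graph $\hat{\mathcal G}$ recovers the DAG perfectly if it is isomorphic to $\mathcal G$. An encoder $h$ recovers the latent variables perfectly if, up to a permutation of coordinates,

$$(h\circ g)(z)=\big(\phi_1(z_1),\dots,\phi_n(z_n)\big)\qquad\text{for all } z\in\mathbb R^n,\tag{2}$$

where each $\phi_i:\mathbb R\to\mathbb R$ is a diffeomorphism onto its image.

## 3 IDENTIFIABILITY AND ACHIEVABILITY RESULTS

The main result is the following.

**Theorem 1 (Uncoupled Environments; Varıcı et al., 2024).** *Suppose that, for every $i$, all three pairs in $\{p_i,q_i,\tilde q_i\}$ satisfy interventional discrepancy. Given the laws of $X$ in $\mathcal E^0$ and in the $2n$ uncoupled environments:*

*(i) the latent DAG can be recovered perfectly;*

*(ii) the latent variables can be recovered perfectly;*

*(iii) Algorithm 1 achieves both recoveries.*

The next two results are by-products and are not used to prove Theorem 1. The first removes differentiability. It refers to conditions (C1)–(C3) of Section 5, a derivative-free form of the algorithm's constraints.

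**Theorem 2 (No Differentiability).** *Let $g$ be a homeomorphism onto $\mathcal X$, and let the mechanisms be positive, continuous, and satisfy (N). A homeomorphism $h$ of $\mathcal X$ onto $\mathbb R^n$ satisfies (C1)–(C3) if and only if $\tau=\mathrm{id}$ and (2) holds with homeomorphisms $\phi_i$. In that case, $r^i$ depends on exactly the coordinates of $h$ indexed by $\overline{\mathrm{pa}}(i)$.*

The second finds the coupling before any encoder is chosen. Let $\mathbf A(x)$ and $\tilde{\mathbf A}(x)$ be the $d\times n$ matrices whose $m$-th columns are $(s_X^m-s_X)(x)$ and $(\tilde s_X^m-s_X)(x)$.

**Theorem 3 (Coupling without Search).** *Under the assumptions of Theorem 1, for almost every $x\in\mathcal X$ the system $\mathbf A(x)\mathbf M=\tilde{\mathbf A}(x)$ has a unique solution $\mathbf M$. Moreover, $\tau$ is the only permutation $\pi$ such that $\mathbf M_{j,\pi(j)}\ne0$ for all $j$.*

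## 4 GSCALE-I ALGORITHM

We recall the uncoupled branch of the algorithm of Varıcı et al. (2024). Fix $h\in\mathcal H$, and let $s_{\hat Z}$, $s^m_{\hat Z}$, and $\tilde s^m_{\hat Z}$ denote the scores of $\hat Z$ in $\mathcal E^0$, $\mathcal E^m$, and $\tilde{\mathcal E}^m$. The algorithm uses three matrices:

$$
\begin{aligned}
[\mathbf D(h)]_{k,m}&=\mathbb E\,\big|[(s^m_{\hat Z}-s_{\hat Z})(\hat Z)]_k\big|,\\
[\tilde{\mathbf D}(h)]_{k,m}&=\mathbb E\,\big|[(\tilde s^m_{\hat Z}-s_{\hat Z})(\hat Z)]_k\big|,\\
[\mathbf D_{\rm t}(h)]_{k,m}&=\mathbb E\,\big|[(s^m_{\hat Z}-\tilde s^m_{\hat Z})(\hat Z)]_k\big|.
\end{aligned}
$$

Its central step is the problem

$$
\min_{h\in\mathcal H}\ \|\mathbf D_{\rm t}(h)\|_0
\quad\text{subject to}\quad
\begin{cases}
\mathbf D_{\rm t}(h)\text{ is diagonal},\\
\mathbb 1\{\mathbf D(h)\}=\mathbb 1\{\tilde{\mathbf D}(h)\},\\
\mathbb 1\{\mathbf D(h)\}\odot\mathbb 1\{\mathbf D(h)^\top\}=\mathbf I .
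\end{cases}
\tag{3}
$$

> **Algorithm 1 (GSCALE-I, uncoupled environments).**
>
> **Step 1.** Compute the observed score differences.
>
> **Step 2.** Try each relabeling of $\tilde{\mathcal E}^1,\dots,\tilde{\mathcal E}^n$ until (3) has a solution, and take any solution $h^*$.
>
> **Step 3.** Output $\hat Z=h^*(X)$.
>
> **Step 4.** Output the graph $\hat{\mathcal G}$ with an edge $j\to i$ whenever $j\neq i$ and $[\mathbf D(h^*)]_{j,i}\ne0$.

As in the source, the guarantee concerns exact score differences and an exact solver for (3).

## 5 PROPERTIES OF GSCALE-I

The proof of Theorem 1 consists of four short lemmas, proved in Appendices A and B. Throughout, we regard the latent coordinates $z_i=[g^{-1}(x)]_i$ as functions on $\mathcal X$.

### 5.1 Properties of Density Ratios

Fix an encoder $h$. A *$k$-segment* is the preimage under $h$ of a line segment in $h(\mathcal X)$ parallel to the $k$-th axis. It is a path along which only the $k$-th encoder coordinate moves. The *dependence set* of a function $f:\mathcal X\to\mathbb R$ is

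$$S(f)=\{k\in[n]: f\text{ is nonconstant on some }k\text{-segment}\}.$$

The first lemma shows that the algorithm sees only dependence sets.

**Lemma 1 (Constraints as Dependence Sets).** *For every node $i$,*

$$
r^i=\log\frac{q_i(z_i)}{p_i(z_i\mid z_{\mathrm{pa}(i)})},\qquad
\tilde r^{\tau(i)}=\log\frac{\tilde q_i(z_i)}{p_i(z_i\mid z_{\mathrm{pa}(i)})},\qquad
r^i-\tilde r^{\tau(i)}=\log\frac{q_i(z_i)}{\tilde q_i(z_i)}.
\tag{4}
$$

*The $m$-th columns of $\mathbf D(h)$, $\tilde{\mathbf D}(h)$, and $\mathbf D_{\rm t}(h)$ have supports $S(r^m)$, $S(\tilde r^m)$, and $S(r^m-\tilde r^m)$. Hence $h$ is feasible for (3) if and only if, for all $k,m\in[n]$,*

- **(C1)** $S(r^m-\tilde r^m)\subseteq\{m\}$;
- **(C2)** $S(r^m)=S(\tilde r^m)$;
- **(C3)** $\big[\,k\in S(r^m)\text{ and }m\in S(r^k)\,\big]\iff k=m$.

The second lemma rests on one observation: while the parents of $i$ stand still, each function in (4) moves exactly when $z_i$ does.

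**Lemma 2 (Ratio Changes).** *For every encoder and every node $i$:*

*(i) $S(r^i-\tilde r^{\tau(i)})=S(z_i)$;*

*(ii) the sets $S(r^i)$ and $S(\tilde r^{\tau(i)})$ agree outside $\bigcup_{j\in\mathrm{pa}(i)}S(z_j)$.*

### 5.2 Analysis of Algorithm Steps

Once the parents of a node are recovered, Lemma 2(ii) forces its two environments to be paired. Lemma 2(i) then recovers the node itself. This is the induction behind the next lemma.

**Lemma 3 (Feasibility Forces Recovery).** *If $h$ satisfies (C1)–(C3), then $\tau(i)=i$ and $S(z_i)\subseteq\{i\}$ for every $i$.*

The converse supplies both a feasible point and the graph.

**Lemma 4 (Element-wise Encoders).** *If $\tau=\mathrm{id}$ and $h$ has the form (2), then $S(r^i)=S(\tilde r^i)=\overline{\mathrm{pa}}(i)$ for every $i$, and (C1)–(C3) hold.*

Lemma 4 shows that Step 2 finds a solution, and Lemma 3 shows that any solution recovers the variables. Lemma 4 then shows that Step 4 returns the graph. Appendix B.3 writes this out. The value of the objective in (3) plays no role, since every feasible encoder is correct.

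**Remark 1.** The two-cycle constraint cannot be dropped. Take two independent nodes, $g=\mathrm{id}$, $p_i=\mathcal N(0,1)$, $q_i=\mathcal N(1,1)$, and $\tilde q_i=\mathcal N(2,1)$. Let $\tau$ swap the nodes, and put $h(z)=(z_1-2z_2,\ z_2-2z_1)$. Then $r^m-\tilde r^m=h_m+3/2$ and $S(r^m)=S(\tilde r^m)=\{1,2\}$. This incorrect solution satisfies every constraint except the case $k\neq m$ of (C3).

## 6 CONCLUSION

We have derived identifiability and achievability under uncoupled hard interventions from the cancellation in (4), the intermediate value theorem, and one induction. In this proof, smoothness serves only to express the constraints through scores and to make the recovered coordinates differentiable. All the results concern population distributions. A natural next question is how well the coupling test of Theorem 3 tolerates estimated scores.

---

# Supplementary Material

## A Density Ratio Properties under Interventions

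### A.1 Proof of Lemma 1

For a Borel set $B\subseteq\mathcal X$, the probability of $X\in B$ in $\mathcal E^m$ is

$$\int_{g^{-1}(B)}p^m(z)\,dz=\mathbb E\Big[\mathbb 1_B(X)\,\frac{p^m}{p}\big(g^{-1}(X)\big)\Big].$$

Hence $r^m=\log(p^m/p)\circ g^{-1}$, and likewise for $\tilde r^m$. These continuous versions are unique because $p>0$. Cancelling the shared factors gives (4).

In the same way, the log density ratio of $\hat Z=h(X)$ is $r^m\circ h^{-1}$. Thus $s^m_{\hat Z}-s_{\hat Z}=\nabla(r^m\circ h^{-1})$, which the algorithm obtains from Step 1 by the chain rule. The $(k,m)$ entries of the three matrices are therefore

$$\mathbb E\,\big|\partial_k(f\circ h^{-1})(\hat Z)\big|\qquad\text{for } f=r^m,\quad \tilde r^m,\quad r^m-\tilde r^m .$$

The integrand is continuous, and $\hat Z$ has a positive density on the open set $h(\mathcal X)$. So an entry vanishes if and only if $\partial_k(f\circ h^{-1})\equiv0$, that is, $k\notin S(f)$. Conditions (C1)–(C3) are now the three constraints of (3), in order. ∎

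### A.2 Proof of Lemma 2

Let $F:\mathbb R\to\mathbb R$ be constant on no interval of positive length. On any $k$-segment,

$$F(z_i)\text{ is constant}\iff z_i\text{ is constant},\tag{5}$$

because the values of the continuous function $z_i$ along the segment form an interval.

(i) By (4) and (N), we may apply (5) with $F=\log(q_i/\tilde q_i)$.

(ii) Let $k\notin\bigcup_{j\in\mathrm{pa}(i)}S(z_j)$. Then $z_{\mathrm{pa}(i)}$ is constant on each $k$-segment. By (4) and (N), on that segment each of $r^i$ and $\tilde r^{\tau(i)}$ has the form $F(z_i)$ with $F$ as above. Hence (5) gives

$$k\in S(r^i)\iff k\in S(z_i)\iff k\in S(\tilde r^{\tau(i)}).\qquad∎$$

## B Proofs of Identifiability Results

### B.1 Proof of Lemma 3

We use induction along a topological order of $\mathcal G$. Assume that $\tau(j)=j$ and $S(z_j)\subseteq\{j\}$ for every parent $j$ of $i$. For a root this assumption is empty. Put $c=\tau(i)$. The permutation $\tau$ fixes each parent of $i$, so $c$, like $i$, lies outside $\mathrm{pa}(i)$.

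By (C2) we have $S(\tilde r^c)=S(r^c)$, so Lemma 2(ii) shows that

$$S(r^i)\ \text{ and }\ S(r^c)\ \text{ agree outside }\mathrm{pa}(i).$$

By (C3), the first set contains $i$ and the second contains $c$. Hence both sets contain both indices, and (C3) forces $c=i$. Lemma 2(i) and (C1) now give

$$S(z_i)=S(r^i-\tilde r^i)\subseteq\{i\}.\qquad∎$$

### B.2 Proof of Lemma 4

Under (2), the $k$-segments are exactly the images under $g$ of the latent line segments parallel to the $k$-th axis. So $S(f)$ lists the latent variables on which $f$ depends.

By (4), the functions $r^i$ and $\tilde r^i$ involve no variable outside $\overline{\mathrm{pa}}(i)$. They depend on $z_i$ by (N). They depend on every parent, because $p_i$ does while $q_i$ and $\tilde q_i$ do not. Hence $S(r^i)=S(\tilde r^i)=\overline{\mathrm{pa}}(i)$. This gives (C2), and also (C3) since $\mathcal G$ is acyclic. The last formula in (4) gives (C1). ∎

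### B.3 Proof of Theorem 1

**Existence of a solution.** Under the correct coupling, $h=g^{-1}$ is feasible by Lemmas 1 and 4. The objective takes finitely many values, so (3) has a solution. Step 2 therefore stops and returns a feasible $h^*$.

**Recovering the latent variables.** By Lemmas 1 and 3, the coupling at which Step 2 stops is correct, and $S(z_i)\subseteq\{i\}$ for all $i$. Thus $g^{-1}\circ(h^*)^{-1}$ has a diagonal Jacobian everywhere. Its inverse $h^*\circ g$ then has an invertible diagonal Jacobian on all of $\mathbb R^n$. So the $i$-th component of $h^*\circ g$ is a function of $z_i$ alone, with nowhere vanishing derivative. This is (2).

**Recovering the latent graph.** By Lemmas 1 and 4, column $i$ of $\mathbf D(h^*)$ has support $\overline{\mathrm{pa}}(i)$. Step 4 therefore returns $\mathcal G$, with the nodes named as in Section 2.

This proves (iii). The algorithm uses only the observed laws on $\mathcal X$, so its output recovers every model that satisfies the assumptions and generates those laws. This proves (i) and (ii). ∎

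### B.4 Proof of Theorem 2

The derivation of (4) and the proofs of Lemmas 2–4 use no derivatives, so they remain valid. Lemma 4 gives sufficiency and the claim about $r^i$.

Conversely, suppose that (C1)–(C3) hold. Lemma 3 gives $\tau=\mathrm{id}$. It also shows that the $i$-th component of $g^{-1}\circ h^{-1}:\mathbb R^n\to\mathbb R^n$ is constant along every line parallel to an axis $k\ne i$. This homeomorphism therefore acts coordinate by coordinate. Its factors are continuous bijections of $\mathbb R$, hence homeomorphisms, and inverting them gives (2). ∎

### B.5 Proof of Theorem 3

We combine the triangular structure of latent score differences (Varıcı et al., 2023) with the permutation argument used for linear causal discovery by Shimizu et al. (2006). At $z=g^{-1}(x)$, define

$$\mathbf U_{j,i}=\frac{\partial}{\partial z_j}\log\frac{q_i}{p_i},\qquad \tilde{\mathbf U}_{j,i}=\frac{\partial}{\partial z_j}\log\frac{\tilde q_i}{p_i}.$$

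Both matrices are upper triangular with respect to a topological order $\preceq$. By interventional discrepancy and Fubini's theorem, all their diagonal entries are nonzero for almost every $z$. Fix such a point.

The columns of $\mathbf A(x)$ and $\tilde{\mathbf A}(x)$ lie in the tangent space of $\mathcal X$ at $x$, which $J_g(z)^\top$ maps bijectively onto $\mathbb R^n$. By (4) and the chain rule, this map sends $\mathbf A(x)$ to $\mathbf U$, and sends column $\tau(i)$ of $\tilde{\mathbf A}(x)$ to column $i$ of $\tilde{\mathbf U}$. The system therefore has the unique solution

$$\mathbf M_{j,\tau(i)}=[\mathbf U^{-1}\tilde{\mathbf U}]_{j,i}.$$

The matrix $\mathbf U^{-1}\tilde{\mathbf U}$ is upper triangular with nonzero diagonal, so $\mathbf M_{j,\tau(j)}\neq0$ for all $j$. If a permutation $\pi$ has the same property, then $j\preceq\tau^{-1}(\pi(j))$ for all $j$. A permutation of a finite ordered set that moves no element backward is the identity. Hence $\pi=\tau$. ∎
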